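# Contrastive minimizers align because their embeddings share one law: a short proof and a correction of a theorem of Gui, Ma and Ma

Claude

*Autonomous unpublished manuscript*

## Abstract

Gui, Ma and Ma (2025) state that the population infoNCE loss with optimized temperature has minimizers, and that each minimizer maximizes similarity and mutual information, has the ideal intrinsic dimension, and has loss increasing in the temperature. We give an elementary proof of all these claims in the setting their argument works in, where the two modalities share a continuous variable and zero temperature is allowed. The proof gives more: the minimizers are exactly the ideal pairs, and all their embeddings have the same law. The theorem as printed omits the continuity hypothesis and is false without it. For arbitrary dependent modalities, the same proof still yields existence, three of the four conclusions, and a local form of the fourth. Counterexamples mark the limits of the statement.

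## 1 Introduction

CLIP (Radford et al., 2021) learns from paired observations $X\in\mathbb R^{d_1}$ and $Y\in\mathbb R^{d_2}$ by training two encoders $f,g$, with values in $\mathbb R^d$, together with a temperature $\tau$. Write
$$U=\frac{f(X)}{\mathbb E\|f(X)\|},\qquad V=\frac{g(Y)}{\mathbb E\|g(Y)\|}$$
for the normalized *embeddings*, so that the similarity is $\sigma(f(X),g(Y))=\langle U,V\rangle$. Let $\tilde{\mathbb E}$ average over an independent copy $(\tilde U,\tilde V)$. The population infoNCE loss is $\mathcal L(f,g,\tau)=\ell(U,V,\tau)$, where
$$\ell(U,V,\tau)=\mathbb E\log\tilde{\mathbb E}\,e^{\langle U,\tilde V-V\rangle/\tau}+\mathbb E\log\tilde{\mathbb E}\,e^{\langle \tilde U-U,V\rangle/\tau}.\tag{1}$$

The main theorem of Gui, Ma and Ma (2025), cited below as [GMM, Theorem 2], describes the minimizers of (1) over measurable encoders. We ask: *which properties of the loss actually force that description?*

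### 1.1 A motivating example: the loss compares similarities one anchor at a time

Suppose that all the dependence between $X$ and $Y$ comes from one shared fair bit. Let $U=V$ equal $\frac12e_1$ or $\frac32e_2$ according to the bit. As $\tau\downarrow0$, the loss tends to its lowest possible value, $-2\log2$. Each embedding is more similar to its partner than to the other candidate. Yet the positive pairs have two different similarities, $\frac14$ and $\frac94$.

Low temperature therefore gives only a local form of similarity maximization. The global form needs a second ingredient. Ours is that a shared continuous variable forces all information-maximizing embeddings to have the same law.

### 1.2 Why revisit the existing proof?

**Length.** The argument in [GMM] uses ten lemmas. It approximates differential entropy, conditional entropy and conditional mutual information by discretization, and exchanges the limits in resolution and temperature. It then bounds the dimension from below by appending coordinates to the encoders, and from above by conditioning on an ideal encoder. We need none of these steps.

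**Hypotheses.** Appendix C.2.1 of [GMM] assigns a density to the ideal embedding and takes its mutual information to be infinite. The stated hypotheses imply neither. Appendix C.2.2 takes the zero-temperature Gibbs law to concentrate on the global maximum of the similarity, which fails in the example above. The printed theorem is in fact false (Proposition 3), so it cannot be proved without qualification.

### 1.3 Preview of our results and contributions

**Theorem 1 (Informal).** *Suppose that the modalities share a continuous variable and that some aligned pair of encoders has maximal mutual information. Then the minimizers of the infoNCE loss are exactly the aligned pairs with maximal mutual information, and all conclusions of [GMM, Theorem 2] hold.*

The proof consists of three observations.

- A minimizer maximizes mutual information, by Gibbs' inequality.
- Its temperature tends to zero, so $V$ is a best match for $U$ in the support of $V$, and conversely.
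- By strict concavity of entropy, $U$ and $V$ both have the law of an ideal embedding.

Thus $U$ is itself a candidate match for $U$, and $V$ for $V$. Adding $\langle U,V\rangle\ge\|U\|^2$ and $\langle U,V\rangle\ge\|V\|^2$ gives $U=V$.

**Organization of the paper.** Section 2 gives the definitions and Section 3 the theorem. Section 4 states the counterexamples, and Sections 5 and 6 discuss related work and scope. The complete proof of the theorem is in Appendices A–D. Appendix E proves the complementary results, which the theorem does not use.

## 2 Ideal representations and intrinsic dimension

### 2.1 Alignment and maximal mutual information

Following [GMM, Appendix A.2], embeddings take values in a ball $B=\{\|u\|\le R\}$, where $R\ge1$ is denoted $\sqrt\Omega$ there. The class $\mathcal H$ consists of all measurable pairs $(f,g)$ whose embeddings are well defined and lie in $B$ almost surely. We exclude the case $d=R=1$, in which embeddings take at most two values. The unit sphere is $\mathbb S$.

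**Definition 1.** Put $m_\sigma(f,g)=\operatorname{ess\,sup}\langle U,\tilde V\rangle$. The set $\mathcal A(\mathcal H)$ consists of the pairs with $U=V$ and $\langle U,V\rangle=m_\sigma(f,g)$ almost surely.

Equivalently,
$$(f,g)\in\mathcal A(\mathcal H)\iff U=V\in\mathbb S\ \text{ almost surely}.\tag{2}$$
Indeed, Definition 1 makes $\|U\|$ constant, and its mean is one. Conversely, $\langle U,\tilde U\rangle=1-\frac12\|U-\tilde U\|^2$ on $\mathbb S$. This has essential supremum one, because independent copies are arbitrarily close with positive probability.

For each $M$ in an infinite set of integers, fix a partition of $B$ into $M$ Borel cells of diameter at most $\delta_M$, where $\delta_M\to0$. In [GMM] the cells are also connected, nested and of equal volume, which we do not require. Choose a representative point in each cell. Let $U_M=f_M(X)$ and $V_M=g_M(Y)$ be the representatives of the cells containing $U$ and $V$. The choice of representatives is left open in [GMM], and we make it compatible with normalization:

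> **(N)** A cell that meets $\mathbb S$ is represented by a point of $\mathbb S$.

This rule is used only to show that minimizers exist.

**Definition 2.** Put $I_M^*=\sup_{(f,g)\in\mathcal H}I(U_M;V_M)$. The set $\mathcal W(\mathcal H)$ consists of the pairs with
$$\liminf_{M\to\infty}\big(I(U_M;V_M)-I_M^*\big)\ge0.$$
The *ideal* pairs are those in $\mathcal V(\mathcal H)=\mathcal A(\mathcal H)\cap\mathcal W(\mathcal H)$.

The continuity hypothesis is the following.

> **(C)** There are measurable vector-valued maps $\alpha,\beta$ such that $\alpha(X)=\beta(Y)$ almost surely and this variable has no atoms.

It holds as soon as one ideal embedding is continuous. It implies $I(X;Y)=\infty$, since $\{\alpha(x)=\beta(y)\}$ has probability one under $P_{X,Y}$ and zero under $P_X\otimes P_Y$.

### 2.2 Intrinsic dimension

**Definition 3.** The intrinsic dimension $\mathrm{ID}(f)$ is the least $k$ for which $f=\phi\circ h$ almost everywhere, where $h$ is a measurable map into $\mathbb R^d$ whose range spans a $k$-dimensional subspace, and $\phi$ is measurable and injective on that range.

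Here "almost everywhere" may refer to the law of the input, or to Lebesgue measure if the input has a density.

**Proposition 1.** *Let $X$ and $Y$ be dependent.*

1. *All encoders occurring in pairs in $\mathcal W(\mathcal H)$ have the same intrinsic dimension $k^*$. In fact $k^*=1$.*
2. *Under (C), all embeddings of pairs in $\mathcal W(\mathcal H)$ have the same law.*

The value $k^*=1$ shows that Definition 3 is very coarse. Part 2 does not rely on this coarseness. It gives equality for every notion of dimension determined by the law, such as the Hausdorff or manifold dimension of the support.

## 3 Global minimizers of infoNCE and dimension adaptation

### 3.1 InfoNCE loss and its minimizers

Renormalizing the discretized encoders only rescales the temperature:
$$\mathcal L(f_M,g_M,\tau)=\ell(U_M,V_M,c_M\tau),\qquad c_M=\mathbb E\|U_M\|\,\mathbb E\|V_M\|\to1.$$
The value $\tau=0$ is allowed in [GMM], but the loss there is not defined. We define $\mathcal L(f_M,g_M,0)$ as the limit as $\tau\downarrow0$ with $M$ fixed. It exists in $(-\infty,\infty]$ because $U_M$ and $V_M$ take finitely many values.

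A *threshold* is a nondecreasing function $\varepsilon:[0,\infty)\to[0,\infty)$ with $\varepsilon(0)=\varepsilon(0+)=0$. It is *positive* if $\varepsilon(\eta)>0$ for all $\eta>0$. The *minimizers* are the pairs in $\bigcap_{\eta\ge0}\mathcal O_\eta$, where
$$\mathcal O_\eta=\Big\{(f,g)\in\mathcal H:\ \exists\,\tau\ge\varepsilon(\eta),\ \limsup_{M\to\infty}\big(\mathcal L(f_M,g_M,\tau)+2I_M^*\big)\le2\eta\Big\}.$$
In [GMM, Appendix C.2], $\varepsilon$ is taken to be maximal among the thresholds that have minimizers. We treat all thresholds at once.

### 3.2 Minimizers are ideal pairs

**Theorem 2.** *Let $X$ and $Y$ be dependent and let $\mathcal V(\mathcal H)\ne\varnothing$. Every ideal pair is a minimizer for $\varepsilon\equiv0$. For every threshold, every minimizer $(f,g)$ has the following properties.*

1. **(Similarity maximization)** *Almost surely,*
$$\langle U,V\rangle=\max_{v\in\operatorname{supp}V}\langle U,v\rangle=\max_{u\in\operatorname{supp}U}\langle u,V\rangle.\tag{3}$$
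*Under (C), $\sigma(f(X),g(Y))=m_\sigma(f,g)=1$ almost surely.*
2. **(Intrinsic dimension adaptation)** $\mathrm{ID}(f)=\mathrm{ID}(g)=k^*$.
3. **(Monotonicity in temperature)** *$\mathcal L(f,g,\tau)$ is nondecreasing in $\tau>0$. It is strictly increasing if (C) holds or the threshold is positive.*
4. **(Mutual information maximization)** $(f,g)\in\mathcal W(\mathcal H)$.

*Under (C), every minimizer is moreover ideal, and the embeddings of all minimizers have one common law.*

The statement in [GMM] assumes only $\mathcal V(\mathcal H)\neq\varnothing$. It asserts existence, parts 2–4, and $\sigma(f(X),g(Y))=m_\sigma(f,g)$ almost surely. Its main text also describes the threshold as positive. The next result says exactly when that is possible.

**Proposition 2.** *Under the hypotheses of Theorem 2, if $I(X;Y)<\infty$, then some positive threshold has minimizers. If $I(X;Y)=\infty$, then $\varepsilon\equiv0$ is the only threshold that has minimizers.*

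Under (C), the maximal threshold of [GMM] is therefore $\varepsilon\equiv0$, and Theorem 2 contains every assertion of the original theorem.

## 4 Counterexamples

None of (C), dependence and (N) can simply be dropped.

**Proposition 3.** *Each of the following occurs with $\mathcal V(\mathcal H)\ne\varnothing$, with $X$ and $Y$ each having a density, and with partitions meeting all the requirements of [GMM].*

1. *(Without (C); any $d$ and any $R>1$.) The modalities are dependent, and every threshold that has minimizers has one for which $\sigma(f(X),g(Y))$ is not almost surely constant.*
2. *(Without dependence; any $d\ge2$.) Every threshold has a minimizer whose intrinsic dimension differs from that of the ideal pairs.*
3. *(Without (N); $d=2$, $R=1$.) Condition (C) holds, and no threshold has a minimizer.*

Part 1 refutes the printed theorem however the threshold and the representatives are chosen.

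## 5 Related work

The framework and the four conclusions are due to [GMM], whose argument is the only earlier one we know for this theorem. The alignment viewpoint comes from Wang and Isola (2020), who work at fixed temperature.

Our tools are known. The information bound in Lemma 2(a) goes back to van den Oord et al. (2018) and Poole et al. (2019), and it is also the starting point of [GMM]. Wang and Liu (2021) observed that the rescaled loss becomes a hardest-negative margin at zero temperature, and Lemma 2(c) is the population version. For finite samples, Bangachev et al. (2025) characterize infoNCE minimizers with trainable temperature by a row-wise separation condition. This is the closest precedent for (3).

The entropy identity behind Proposition 1 is that of the Jensen–Shannon divergence (Lin, 1991). Its use here parallels the classical proof that a channel has a unique capacity-achieving output law. Cai et al. (2026) use strict convexity to obtain a unique equilibrium for a unimodal contrastive energy. Variables computable from either modality, as in (C), are the common variables of Gács and Körner (1973).

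Our contribution is to combine equality of laws with the anchor-wise condition (3), which replaces the dimension comparisons of [GMM], and to identify where the printed statement fails.

## 6 Discussion

Two limitations of the framework become visible in the short proof.

First, the hypothesis $\mathcal V(\mathcal H)\ne\varnothing$ is restrictive. With equal-volume cells, it is compatible with (C) only when $R=1$, the case of unit-norm embeddings used in CLIP. With the general partitions allowed here, it is compatible with (C) for every $R\ge1$ and $d\ge2$. Both facts are checked in Appendix E.3.

Second, under (C), measurable encoders can turn the shared variable into any law. The common law in Theorem 2 is thus determined by the partitions rather than by the data. A theorem that recovers the manifold dimension of a latent variable would need regularity assumptions on the encoders.

## A Preliminaries

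Write $H$ for Shannon entropy and $D$ for Kullback–Leibler divergence. For a law $\mu$ on $B$, let $\mu_M$ be its discretization. Since $\delta_M\to0$, we have $\mu_M\to\mu$ weakly. We use three standard facts.

- **(F1)** Applying measurable maps to two variables cannot increase their mutual information. For discrete variables, mutual information is at most either entropy. Pinsker's inequality states that $\|P-Q\|_1^2\le2D(P\|Q)$. See Cover and Thomas (2006).
- **(F2)** On a Euclidean space, $D(P\|Q)$ is jointly lower semicontinuous under weak convergence (Posner, 1975). Hence so is mutual information.
- **(F3)** Any two uncountable Borel subsets of Euclidean spaces are Borel isomorphic (Kechris, 1995, Theorem 15.6). By the quantile transform, it follows that if a random vector $Z$ has no atoms, every law on $\mathbb R^d$ is the law of a Borel function of $Z$.

**Lemma 1.** $I_M^*\to I(X;Y)$ *in* $[0,\infty]$.

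*Proof.* By (F1), $I_M^*\le I(X;Y)$. Take $f$ and $g$ to be Borel isomorphisms onto the uncountable set $\{1\le\|u\|\le R\}$. Their mean norms are at least one, so $(f,g)\in\mathcal H$. By (F2),
$$\liminf_M I_M^*\ge\liminf_M I(U_M;V_M)\ge I(U;V)=I(X;Y).\qquad\square$$

## B Properties of $\mathcal W(\mathcal H)$

### B.1 Proof of Proposition 1 (1)

Let $\iota$ be a Borel isomorphism of $\mathbb R^d$ onto a coordinate axis. Then $f=\iota^{-1}\circ(\iota\circ f)$, so $\mathrm{ID}(f)\le1$. If $\mathrm{ID}(f)=0$, then $U$ is almost surely constant and $I(U_M;V_M)=0$ for all $M$. This is impossible in $\mathcal W(\mathcal H)$, since $I_M^*\to I(X;Y)>0$. The same applies to $g$. $\square$

### B.2 Proof of Proposition 1 (2)

Let $\pi$ be any law on $B$ with mean norm one. By (C) and (F3), it is the law of $\psi(\alpha(X))=\psi(\beta(Y))$ for some Borel map $\psi$. The pair $(\psi\circ\alpha,\psi\circ\beta)$ belongs to $\mathcal H$, so
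$$H(\pi_M)\le I_M^*.\tag{4}$$

Let $\mu$ and $\nu$ be the laws of two embeddings, from the same pair or different pairs in $\mathcal W(\mathcal H)$. By (F1), both $H(\mu_M)$ and $H(\nu_M)$ are at least $I_M^*-o(1)$. Applying (4) to $\pi=(\mu+\nu)/2$ gives
$$D(\mu_M\|\pi_M)+D(\nu_M\|\pi_M)=2H(\pi_M)-H(\mu_M)-H(\nu_M)\le o(1).$$
By Pinsker's inequality, $\|\mu_M-\nu_M\|_1\to0$. The weak limits $\mu$ and $\nu$ are therefore equal. $\square$

## C Properties of the infoNCE loss

**Lemma 2.** *Let $U,V$ be random vectors in $B$ and let $\tau>0$.*

**(a)** *Suppose that $U$ and $V$ are functions of $X'$ and $Y'$ respectively, with $I(X';Y')<\infty$. Then $\ell(U,V,\tau)\ge-2I(X';Y')$. Equality implies that $P_{X',Y'}$ and $P_{X'}\otimes P_{Y'}$ have the same null sets.*

**(b)** $|\ell(U,V,\tau)|\le4R^2/\tau$ *and* $|\ell(U_M,V_M,\tau)-\ell(U,V,\tau)|\le8R\delta_M/\tau$.

**(c)** *We have*
$$\lim_{\tau\downarrow0}\tau\,\ell(U,V,\tau)=\mathbb E\max_{v\in\operatorname{supp}V}\langle U,v-V\rangle+\mathbb E\max_{u\in\operatorname{supp}U}\langle u-U,V\rangle.$$

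*Proof.* (a) The function
$$k(x,y)=\frac{e^{\langle U(x),V(y)\rangle/\tau}}{\tilde{\mathbb E}\,e^{\langle U(x),\tilde V\rangle/\tau}}$$
is the density of a probability law $Q$ with respect to $P_{X'}\otimes P_{Y'}$, and $\log k$ is bounded. The first term of (1) is
$$-\mathbb E\log k(X',Y')=D(P_{X',Y'}\|Q)-I(X';Y')\ge-I(X';Y').$$
The second term is symmetric. Equality forces $P_{X',Y'}=Q$, whose density is strictly positive.

(b) Each of the two exponents in (1) is at most $2R^2/\tau$ in absolute value. Each changes by at most $4R\delta_M/\tau$ under discretization.

(c) For a bounded variable $W$, we have $\tau\log\mathbb Ee^{W/\tau}\to\operatorname{ess\,sup}W$. The essential supremum of a continuous function is its maximum on the support. Apply this to the inner expectations in (1) and use bounded convergence. $\square$

The function $\ell(U,V,\cdot)$ is continuous on $(0,\infty)$. Hence (b) also gives
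$$\mathcal L(f_M,g_M,\tau)\to\mathcal L(f,g,\tau)\in\mathbb R\qquad\text{for each fixed }\tau>0.\tag{5}$$

## D Proof of Theorem 2

**Existence.** Let $(f,g)$ be ideal. By (2) and (N), $U_M=V_M\in\mathbb S$. Therefore
$$\mathcal L(f_M,g_M,0)=\lim_{\tau\downarrow0}2\,\mathbb E\log\tilde{\mathbb E}\,e^{-\|U_M-\tilde U_M\|^2/(2\tau)}=-2H(U_M)=-2I(U_M;V_M).$$
Since $(f,g)\in\mathcal W(\mathcal H)$, it belongs to every $\mathcal O_\eta$ when $\varepsilon\equiv0$.

Now let $(f,g)$ be a minimizer for an arbitrary threshold.

**Step 1: mutual information and dimension.** Put $\lambda_M=\inf_{t>0}\ell(U_M,V_M,t)$. For large $M$, we have $\lambda_M\le\mathcal L(f_M,g_M,\tau)$ for all $\tau\ge0$. Lemma 2(a) and membership in every $\mathcal O_\eta$ give
$$-2I_M^*\le-2I(U_M;V_M)\le\lambda_M\le-2I_M^*+o(1).$$
This proves part 4. Part 2 follows from Proposition 1.

**Step 2: the temperature tends to zero.** By Step 1 and Lemma 1, we can choose $\tau_M>0$ such that
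$$\ell(U_M,V_M,\tau_M)\to-2I(X;Y)\in[-\infty,0).\tag{6}$$
The first bound in Lemma 2(b) shows that $(\tau_M)$ is bounded. Suppose it has a limit point $\tau>0$. The second bound then gives $\ell(U,V,\tau)=-2I(X;Y)$.

This is absurd if $I(X;Y)=\infty$, which covers (C). If $I(X;Y)<\infty$, Lemma 2(a) shows that $P_{X,Y}$ and $P_X\otimes P_Y$ have the same null sets. The two embeddings of an ideal pair then agree even on independent inputs, so they are constant. This contradicts their membership in $\mathcal W(\mathcal H)$, since $I_M^*\to I(X;Y)>0$. Hence $\tau_M\to0$.

**Step 3: partners are best matches.** By (6) and Lemma 2(b), $\tau_M\,\ell(U,V,\tau_M)\le8R\delta_M$ for large $M$. So the limit in Lemma 2(c) is at most zero. Both maxima there are almost surely nonnegative, since we may take $v=V$ and $u=U$. They therefore vanish almost surely, which is (3).

**Step 4: alignment.** Assume (C). By Step 1 and Proposition 1, $U$ and $V$ both have the law of an ideal embedding. They thus have the same support, which lies in $\mathbb S$. Taking $v=U$ and $u=V$ in (3) gives
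$$\|U-V\|^2=\big(\|U\|^2-\langle U,V\rangle\big)+\big(\|V\|^2-\langle U,V\rangle\big)\le0.$$
So $U=V\in\mathbb S$ almost surely, and $(f,g)$ is ideal by (2). This completes part 1 and proves the last assertion of the theorem.

**Step 5: monotonicity.** By (3), both exponents in (1) are almost surely nonpositive. The loss is therefore nondecreasing in $\tau$. It is strictly increasing unless both exponents vanish almost surely, in which case $\mathcal L(f,g,\cdot)\equiv0$.

Under (C) this exception cannot occur, because the exponents equal $-\|U-\tilde U\|^2/(2\tau)$ and $U$ is not constant. For a positive threshold, take $0<\eta<I(X;Y)$. Membership in $\mathcal O_\eta$, together with (5) and Lemma 1, gives some $\tau>0$ with $\mathcal L(f,g,\tau)<0$, which again excludes the exception. This proves part 3. $\blacksquare$

## E Additional results

### E.1 Proof of Proposition 2

If $I(X;Y)=\infty$, then (5) and Lemma 1 give $\mathcal L(f_M,g_M,\tau)+2I_M^*\to\infty$ for every pair and every $\tau>0$. So $\mathcal O_\eta$ is empty whenever $\varepsilon(\eta)>0$.

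If $I(X;Y)<\infty$, take an ideal pair and let $\mu$ be the law of $U=V$. By monotone convergence, and because a point has no more mass than its cell,
$$\lim_{\tau\downarrow0}\mathcal L(f,g,\tau)=2\,\mathbb E\log\mu(\{U\})\le-2H(U_M)\to-2I(X;Y).$$
Hence $\varepsilon(0)=0$ and
$$\varepsilon(\eta)=\max\{\tau\in(0,\eta]:\ \mathcal L(f,g,\tau)+2I(X;Y)\le2\eta\},\qquad\eta>0,$$
define a positive threshold. The pair lies in $\mathcal O_\eta$ for $\eta>0$ by (5), and in $\mathcal O_0$ by the existence argument in Appendix D. $\square$

### E.2 Proof of Proposition 3

**Part 1: a shared bit.** Let $Z\in\{0,1\}$ have probabilities $p_0=1-p$ and $p_1=p$. Let $X=Z+\xi$ and $Y=Z+\xi'$, where $\xi,\xi'$ are uniform on $(0,1)$ and $Z,\xi,\xi'$ are independent. Then $I(X;Y)=H(Z)$. For a unit vector $e$, the pair $U=V=(2Z-1)e$ is ideal.

Put
$$\rho(s)=\frac{1-ps}{1-p},\qquad F(s,t)=2\rho(s)\rho(t)+\rho(s)\,t+s\,\rho(t).$$
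As $p\to0$, both partial derivatives of $F$ tend to one uniformly on $[0,R]^2$. Fix $p\in(0,1/R)$ so small that they are positive, and put $b=\rho(R)\in(0,1)$. For $\tau>0$, define the convex decreasing functions
$$\psi_z(t)=\log\big(p_z+p_{1-z}e^{-t/\tau}\big),\qquad\Psi=p_0\psi_0+p_1\psi_1.$$

Let $(f^\circ,g^\circ)$ have both embeddings equal to $Re$ when $Z=1$ and to $-be$ when $Z=0$. The mean norm is one, and the similarity takes the distinct values $R^2$ and $b^2$. Its loss is
$$\mathcal L(f^\circ,g^\circ,\tau)=2p_0\psi_0\big(b(b+R)\big)+2p_1\psi_1\big(R(b+R)\big)\le2\Psi\big(b(b+R)\big).\tag{7}$$

We show that this pair does at least as well as any $(f,g)\in\mathcal H$ with constant similarity $\langle U,V\rangle=m$. Let $u_z$ and $v_z$ be the conditional means of $U$ and $V$ given $Z=z$. The embeddings are independent given $Z$. Thus $m=\langle u_0,v_0\rangle$, and both exponents in (1) vanish almost surely on $\{\tilde Z=Z\}$. Jensen's inequality, applied to the exponential and then to $\psi_z$, gives
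$$\mathcal L(f,g,\tau)\ge\sum_{z}p_z\Big[\psi_z\big(m-\langle u_z,v_{1-z}\rangle\big)+\psi_z\big(m-\langle u_{1-z},v_z\rangle\big)\Big]\ge2\Psi(\gamma),$$
where $2\gamma=2\langle u_0,v_0\rangle-\langle u_0,v_1\rangle-\langle u_1,v_0\rangle$.

Let $s,t\in[0,R]$ be the conditional mean norms of $U,V$ given $Z=1$. The conditional mean norms given $Z=0$ are then $\rho(s)$ and $\rho(t)$. Hence
$$2\gamma\le F(s,t)\le F(R,R)=2b(b+R).$$
With (7), this shows that $\mathcal L(f^\circ,g^\circ,\tau)\le\mathcal L(f,g,\tau)$ for every $\tau>0$.

For large $M$, the two values of the discretized embedding of $(f^\circ,g^\circ)$ have negative inner product. So $\mathcal L(f^\circ_M,g^\circ_M,0)=-2H(Z)=-2I_M^*$, and the pair is optimal at $\tau=0$ as well. Together with (5), this shows that $(f^\circ,g^\circ)$ belongs to every $\mathcal O_\eta$ that contains $(f,g)$. If some minimizer has constant similarity, then $(f^\circ,g^\circ)$ is a minimizer that does not.

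**Part 2: independent modalities.** Let $X,Y$ be independent standard normal variables. Then $I_M^*=0$, and the ideal pairs are the aligned constant pairs, which have intrinsic dimension zero. The pair $f(x)=\operatorname{sign}(x)e_1$, $g(y)=\operatorname{sign}(y)e_2$ has loss identically zero. By (5) it is a minimizer for every threshold, and its intrinsic dimension is one.

**Part 3: representatives off the sphere.** Let $X=Y$ be uniform on $(0,1)$. For $n$ a power of two, cut the unit disk into $n$ equal-area annuli and $n$ equal sectors, so that $M=n^2$. Since $R=1$, all embeddings lie on the circle, which meets $n$ cells. Thus $I_M^*=\log n$, and an aligned pair with the uniform law is ideal. Steps 1–4 do not use (N), so any minimizer has $U=V$ uniform on the circle.

Represent the outer cell with angles in $[2\pi j/n,2\pi(j+1)/n)$ by $z_j=e^{2\pi ij/n}$, except that $z_1$ is multiplied by $r=1-1/(3n)$. This point stays in its cell, since $r^2>1-1/n$. For large $n$,
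$$\langle z_1,z_0\rangle=r\cos(2\pi/n)>r^2=\langle z_1,z_1\rangle.$$
An exponent in the discretized loss is then positive with positive probability, so $\mathcal L(f_M,g_M,0)=\infty$. Positive temperatures are excluded as in Appendix E.1. Hence there is no minimizer. $\square$

### E.3 When ideal pairs exist under (C)

Suppose that $R>1$ and the cells have equal volume. The cells meeting $\mathbb S$ lie within distance $\delta_M$ of it, so there are $o(M)$ of them. Every aligned pair therefore has $I(U_M;V_M)-\log M\to-\infty$. On the other hand, some law on $B$ has bounded density and mean norm one. It gives each cell mass $O(1/M)$, so (4) yields $I_M^*\ge\log M-O(1)$. Hence $\mathcal V(\mathcal H)=\varnothing$.

For $R=1$, the polar grid of Appendix E.2 is an equal-volume partition for which ideal pairs exist. For any $R\ge1$ and $d\ge2$, one may instead cut $\mathbb S$ into $N$ cells of equal area and $B\setminus\mathbb S$ into $o(N)$ cells, all with vanishing diameter. Then $I_M^*\le\log M=\log N+o(1)$. An aligned pair with the uniform law on $\mathbb S$ exists by (C) and (F3), and it is ideal.
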